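\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\begin{document}
\title{Stationary Points Over the Nonconvex $\ell_p$ Ball:\\ The Condition Number Replaces the Dimension}
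\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of computing a stationary point of a strongly convex least-squares objective over the $\ell_p$ ball, for a fixed rational $p\in(0,1)$. Any stationary point, on any support, is accepted. For the penalized model this task is trivial, and for $p=1$ it is a convex program. We prove that over the nonconvex ball it is CLS-complete, even when the Hessian is close to the identity apart from one large eigenvalue. We then show that conditioning is the only source of hardness. If the Hessian has condition number $\kappa$, an $\epsilon$-stationary point can be computed in time $\LL^{O(\kappa)}$, where the input length $\LL$ includes $\log(1/\epsilon)$. The problem is therefore polynomial for bounded $\kappa$, subexponential for $\kappa=n^{o(1)}$, and CLS-complete for $\kappa\le n^{\vartheta}$ with any fixed $\vartheta>0$. The algorithm rests on a structural fact: on a minimal support whose least-squares fit is infeasible, the nonconvexity near a minimizer is confined to $O(\kappa)$ coordinates.
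\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} $\ell_p$ ball, Stationary points, Continuous local search, Condition number, Complexity analysis}

\section{Introduction}
Fix a rational $p\in(0,1)$ and consider the constrained least-squares problem
\begin{equation}\label{P}\tag{$\mathscr{P}$}
\begin{aligned}
\min_{x\in\R^n}&\quad f(x):=\tfrac12\|Ax-b\|^2\\
\text{s.t.}&\quad \Phi(x):=\sum_{i=1}^n|x_i|^p\le\gamma .
\end{aligned}
\end{equation}
We work in the Turing model, with the following conventions on the data.

\begin{assumption}\label{ass}
The entries of $A$ and $b$, the radius $\gamma>0$ and a tolerance $\epsilon\in(0,1)$ are rationals written in binary, of total length $\LL$. The matrix $Q:=A^TA$ is positive definite, with condition number $\kappa$.
\end{assumption}

Yang, Wang, Zhu and Wang \cite{source} characterize the stationary points of a smooth function over the $\ell_p$ ball. They seek such a point by alternating Frank--Wolfe and gradient projection steps, and report an $O(1/\sqrt k)$ rate. That rate makes no use of convexity, although most of their experiments have the form \eqref{P}. Several regimes of conditioning occur in practice.

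\begin{example}[\textbf{Projection and sparse recovery}]
Projection onto the ball has $\kappa=1$. In compressed sensing, the restricted isometry property bounds the condition number on every sufficiently small set of columns.
\end{example}

\begin{example}[\textbf{Regression with a common factor}]
If the columns of $A$ are orthonormal apart from one shared component, then $Q=I+K\one\one^T$ for some $K>0$, and $\kappa$ is of order $n$.
\end{example}

This leads to the question of the present paper. \emph{Can some stationary point of \eqref{P} be computed in polynomial time, with $\log(1/\epsilon)$ in place of a power of $1/\epsilon$?}

The neighbouring problems suggest that it can. For $p=1$ the problem is a convex quadratic program. Under a cardinality constraint, any least-squares fit with the permitted number of nonzeros satisfies the analogous condition \cite{BE}. For the penalized objective $f+\lambda\Phi$ with $\lambda>0$, the origin is always a local minimizer. Stationarity for \eqref{P} also places no condition on the zero coordinates, so an algorithm is free to choose a convenient support. The one additional demand is that the budget $\gamma$ be spent in full unless $\nabla f=0$. We show that this demand makes the problem hard, and that the freedom to choose the support restores tractability when $\kappa$ is bounded.

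\subsection{Related Literature and Our Contributions}

\textbf{Relation with algorithms for the $\ell_p$ ball.} The first-order methods in \cite{source,boob,WYJ,YWW} come with asymptotic guarantees or with bounds polynomial in $1/\epsilon$. The projection problem is also treated in \cite{WLX}. The linear rate of Bahmani and Raj \cite{BR} concerns the estimation error under a restricted isometry condition, and assumes exact global projections. We know of no earlier bound polynomial in $n$ and $\log(1/\epsilon)$ for \eqref{P} that covers all instances with a given condition number $\kappa>1$.

\textbf{Relation with hardness results.} Global minimization of $\ell_p$ models is NP-hard \cite{GJY,CGWY}, but this says nothing about stationary points. Ahmadi and Hall \cite{AH} prove hardness for critical points of unconstrained polynomials, where a solution need not exist. On compact convex sets the relevant class is $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{DP,FGHS1}, which is intractable under cryptographic assumptions \cite{HY}. Our reduction starts from the theorem of Fearnley, Goldberg, Hollender and Savani \cite{FGHS2} on box-constrained quadratic programs.

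The closest work in technique is that of Kroer, Mehta and Nan \cite{KMN} on markets with chores; see also \cite{LMTYZ}. They encode a quadratic program in a quartic, realize the quartic as a Taylor expansion at a uniform point, and show that all equilibria lie near that point. Our hardness proof has the same outline. Here, however, the nonlinearity $\Phi$ is fixed and separable, so the whole instance must be carried by a convex quadratic. Stationary points must also be excluded on every smaller support and in every other orthant.

The contributions are as follows.
\begin{itemize}
\item[1.] \textbf{An algorithm whose exponent is the condition number.} General real algebraic methods find an $\epsilon$-stationary point in time $\LL^{O(n)}$. We reduce this to $\LL^{O(\kappa)}$, with no nondegeneracy or statistical assumption (Theorem \ref{thm:alg}). Global minimization stays NP-hard even for $\kappa$ arbitrarily close to $1$ (Remark \ref{rem:np}).

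\item[2.] \textbf{CLS-completeness.} Without a bound on $\kappa$ the problem is CLS-complete for every fixed rational $p\in(0,1)$. One eigenvalue of order $n$ is enough (Theorem \ref{thm:hard}). Hence no method has a running time polynomial in $\LL$, unless all of CLS can be solved in polynomial time.

\item[3.] \textbf{Location of the transition.} Hardness persists for $\kappa\le n^\vartheta$ with any fixed $\vartheta>0$. It cannot persist for $\kappa=n^{o(1)}$ unless CLS has subexponential algorithms (Corollary \ref{cor}).
\end{itemize}

\subsection{Organization}
The algorithm is stated in \S\ref{sec:alg} and analyzed in \S\ref{sec:ana}. Hardness is proved in \S\ref{sec:hard}, which can be read independently and has its own notation. We conclude in \S\ref{sec:con}. Three proofs are deferred to Appendix \ref{app}.

\subsection{Notation and Preliminaries}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or spectral norm. Powers of vectors and the product $\circ$ are entrywise. The subspace of vectors supported in $S$ is $\R^S$.

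\begin{definition}\label{def}
A pair $(x,\lambda)$ with $\lambda\ge0$ is \emph{$\epsilon$-stationary} for \eqref{P} if one of the following holds:
\begin{align}
&\Phi(x)\le\gamma+\epsilon\quad\text{and}\quad\|\nabla f(x)\|_\infty\le\epsilon;\tag{I}\label{I}\\
&|\Phi(x)-\gamma|\le\epsilon\quad\text{and}\quad\big|x_i\nabla_if(x)+\lambda|x_i|^p\big|\le\epsilon\ \text{ for all } i\in[n].\tag{B}\label{B}
\end{align}
\end{definition}

For $\epsilon=0$ this is the stationarity of \cite{source}, with a factor $p$ absorbed into $\lambda$. Up to the choice of norm, the residuals in \eqref{B} are those reported in the experiments there. A global minimizer is $0$-stationary, by the multiplier rule on its support.

Our search problem is to output a rational $\epsilon$-stationary pair. We call it CLS-complete if it is equivalent to a CLS-complete problem under polynomial-time reductions; this convention avoids exact comparisons of sums of radicals. Two published results are used.

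\begin{theorem}[\cite{FGHS2}, after an affine change of variables]\label{thm:qp}
The following problem is CLS-complete. Given a rational quadratic $q$ on $\R^r$ and $\epsilon_0\in(0,1)$ in binary, find an \emph{$\epsilon_0$-KKT point}, that is, $t\in[-1,1]^r$ with $\nabla_iq(t)\ge-\epsilon_0$ whenever $t_i<1$ and $\nabla_iq(t)\le\epsilon_0$ whenever $t_i>-1$.
\end{theorem}

\begin{theorem}[\cite{Ren}; see also \cite{BPR}]\label{thm:rag}
Consider $k$ polynomial equations and inequalities in $r$ real variables, of degree at most $D\ge2$, with integer coefficients of at most $\tau$ bits. Suppose all solutions have norm at most $2^\tau$. In time $(kD)^{O(r)}\tau^{O(1)}$ one can decide whether a solution exists and, if so, compute a rational point within $2^{-\tau}$ of one.
\end{theorem}

\section{A Deletion and Elimination Algorithm for Solving \eqref{P}}\label{sec:alg}

\subsection{Main Algorithm Framework}
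Rescaling $f$ or $x$ by a rational of polynomial length changes the residuals by factors $2^{\pm\poly(\LL)}$, which can be absorbed into the tolerance. The extreme eigenvalues of $Q$ can be estimated by bisection. After rescaling $f$ and replacing $\kappa$ by an integer at most $4\kappa$, we may therefore assume
\begin{equation}\label{eq:norm}
I\preceq Q\preceq\kappa I .
\end{equation}
Let $y^S$ be the minimizer of $f$ over $\R^S$, and put $C_0=4+5\cdot144^2$. Algorithm \ref{alg} has two blocks. The first selects a support. The second expresses all but $O(\kappa)$ of its coordinates through the remaining ones and the multiplier.

\begin{algorithm}[H]
\caption{Deletion and Elimination for \eqref{P}}\label{alg}
\begin{algorithmic}[1]
\State $S\gets[n]$; \textbf{if} $\Phi(y^S)<\gamma$ \textbf{then return} $(y^S,0)$
\While{some $j\in S$ has $\Phi(y^{S\setminus\{j\}})>\gamma$}
\State $S\gets S\setminus\{j\}$\Comment{deletion}
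\EndWhile
\State \textbf{if} $|S|\le C_0\kappa$ \textbf{then} solve \eqref{B} on $\R^S$ by Theorem \ref{thm:rag} and \textbf{return}\label{line:small}
\For{each $T\subset S$ with $|T|\le C_0\kappa$ and each cube $\mathcal C$ of \S\ref{sec:elim}}
\State form the system \eqref{eq:sys} and apply Theorem \ref{thm:rag}\Comment{elimination}
\State \textbf{if} the resulting candidate passes the residual test \textbf{then return} it
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Deletion Block}
Each value $\Phi(y^S)$ is computed to within $\epsilon/4$. If the computed value is within $\epsilon/2$ of $\gamma$, then $(y^S,0)$ satisfies \eqref{B} and we stop. Otherwise its comparison with $\gamma$ is certain. The loop thus ends in polynomial time with a nonempty set $S$ such that
\begin{equation}\label{eq:min}
\Phi(y^S)>\gamma\quad\text{and}\quad\Phi(y^{S\setminus\{j\}})<\gamma\ \text{ for all } j\in S .
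\end{equation}
From here on we work in $\R^S$. This preserves \eqref{eq:norm}, and a pair satisfying \eqref{B} in $\R^S$ satisfies it in $\R^n$. Write $y=y^S$. By \eqref{eq:min} no entry of $y$ vanishes, so after changing signs
\[
y>0\quad\text{and}\quad\nabla f(x)=Q(x-y).
\]
If $p=p_1/p_2$ with positive integers $p_1,p_2$, the relation $s_j=|x_j|^p$ is equivalent to
\begin{equation}\label{eq:pow}
s_j\ge0,\qquad s_j^{2p_2}=x_j^{2p_1}.
\end{equation}
This turns \eqref{B} with zero tolerance into the polynomial system used in Line \ref{line:small}.

\subsubsection{Elimination Block}\label{sec:elim}
Given $T$, let $G=S\setminus T$, which is nonempty. Rescale $x$ so that $\min_{j\in G}y_j=1$, and rescale $f$ so that $Q$ is unchanged. The new radius, still called $\gamma$, may be irrational but can be approximated to any precision. The retained unknowns are $\xi=(x_T,\lambda)$. With $\rho=1/(64\kappa n)$, we divide the box
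\begin{equation}\label{eq:box}
\prod_{j\in T}[y_j-\kappa,\,y_j+\kappa]\times[0,2\kappa]
\end{equation}
into cubes $\mathcal C$ of side $\rho/2$. For $x_G>0$, the stationarity equations indexed by $G$ say that $x_G$ is a fixed point of
\[
\Psi_\xi(x_G):=y_G-Q_{GG}^{-1}\big(Q_{GT}(x_T-y_T)+\lambda x_G^{p-1}\big).
\]
At every node $\xi$ of the tensor Chebyshev grid of degree $N$ on $\mathcal C$, we run $N$ steps of
\begin{equation}\label{eq:iter}
x_G\gets\Psi_\xi\big(\max\{x_G,\,y_G/4\}\big),
\end{equation}
starting from $y_G$. We interpolate the resulting values of $x_G$ and $\Phi(x_G)$ by polynomials $\widetilde X(\xi)$ and $\widetilde\Phi(\xi)$. All computations are carried to polynomially many bits. With $\tilde x=(x_T,\widetilde X(\xi))$ and a rational approximation $\tilde\gamma$ of $\gamma$, the reduced system in $(\xi,s_T)$ is
\begin{equation}\label{eq:sys}
\begin{aligned}
&\xi\in\mathcal C,\qquad\Big|\sum_{j\in T}s_j+\widetilde\Phi(\xi)-\tilde\gamma\Big|\le\epsilon',\\
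&\eqref{eq:pow}\ \text{ and }\ \big|x_j(Q(\tilde x-y))_j+\lambda s_j\big|\le\epsilon'\quad\text{for } j\in T .
\end{aligned}
\end{equation}
The parameters $N$ and $\log(1/\epsilon')$ are polynomial in $\LL$ and are fixed in \S\ref{sec:time}. An approximate solution, projected so that $\xi\in\mathcal C$, gives the candidate $(\tilde x,\lambda)$. The \emph{residual test} returns to the original scale, evaluates the residuals in \eqref{B} to within $\epsilon/4$, and accepts if the computed values are at most $\epsilon/2$. A wrong choice of $T$ or $\mathcal C$ therefore cannot produce a wrong output.

\section{Complexity Analysis}\label{sec:ana}
We must show that some choice of $T$ and $\mathcal C$ succeeds.

\subsection{Structure of a Minimal Support}
The first lemma is a column selection bound. Bounds of this kind follow from \cite{FY}, and the proof in Appendix \ref{app:pivot} is an instance of the barrier and interlacing methods of \cite{BSS,MSS,CXX}. We claim no novelty for it.

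\begin{lemma}\label{lem:pivot}
Let $\Sigma$ be positive definite with $\tr\Sigma<t$, and let $k\ge1$ be an integer. One can eliminate at most $k$ indices so that the remaining Schur complement has norm at most $t/k$.
\end{lemma}

The next result is the reason for the exponent $O(\kappa)$. By \eqref{eq:min}, feasibility can be restored by giving up any single coordinate. The optimal correction of $y$ is then too small to meet the concavity of $\Phi$ in many directions.

\begin{proposition}\label{prop:core}
Suppose \eqref{eq:norm} and \eqref{eq:min} hold. Let $x^*$ minimize $f$ over the ball in $\R^S$. Then $(x^*,\lambda^*)$ satisfies \eqref{B} with $\epsilon=0$ for some $\lambda^*\ge0$. Moreover, there is a partition $S=T\cup G$ with $|T|\le C_0\kappa$ such that:
\begin{itemize}
\item[(i)] $\|x^*-y\|\le\sqrt\kappa\,y_j$ and $\|\nabla f(x^*)\|\le\kappa y_j$ for every $j\in S$;
\item[(ii)] $y_j/2\le x_j^*\le3y_j/2$ for every $j\in G$;
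\item[(iii)] $\|Q_{GG}^{-1}D_G\|\le1/144$, where $D_G=\diag\big(\lambda^*(x^*_G)^{p-2}\big)$.
\end{itemize}
\end{proposition}

\begin{proof}
The only critical point of $f$ in $\R^S$ is $y$, which is infeasible. Hence $\Phi(x^*)=\gamma$, and $\lambda^*$ exists by the multiplier rule. Put
\[
u=x^*-y,\qquad g=Qu,\qquad\Delta=\la u,Qu\ra>0,\qquad\sigma_j=(Q^{-1})_{jj}\ge1/\kappa .
\]
The minimum of $\la x-y,Q(x-y)\ra$ subject to $x_j=0$ equals $y_j^2/\sigma_j$. It is attained at $y^{S\setminus\{j\}}$, which is feasible. Therefore
\begin{equation}\label{eq:energy}
\|u\|^2\le\Delta\le y_j^2/\sigma_j\le\kappa y_j^2\quad(j\in S),\qquad\|g\|^2\le\kappa\Delta .
\end{equation}
This proves (i). Let $T_1=\{j:|u_j|>y_j/2\}$ and $G_1=S\setminus T_1$. Every $j\in T_1$ has $u_j^2>\Delta/(4\kappa)$, so $|T_1|\le4\kappa$. The bounds in (ii) hold on $G_1$.

If $\lambda^*=0$ or $G_1=\emptyset$, take $T=T_1$. Otherwise consider the positive definite matrix $\Sigma=D_{G_1}Q_{G_1G_1}^{-1}D_{G_1}$. For $j\in G_1$, stationarity gives $\lambda^*(x_j^*)^{p-2}=|g_j|/x_j^*\le2|g_j|/y_j$. Since $Q_{G_1G_1}^{-1}\preceq(Q^{-1})_{G_1G_1}$, we obtain from \eqref{eq:energy}
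\[
\tr\Sigma\le4\sum_{j\in G_1}\frac{\sigma_j}{y_j^2}\,g_j^2\le\frac{4\|g\|^2}{\Delta}\le4\kappa .
\]
Apply Lemma \ref{lem:pivot} with $t=5\kappa$ and $k=144^2t$, and let $T$ consist of $T_1$ and the eliminated indices. The Schur complement on $G$ is $((\Sigma^{-1})_{GG})^{-1}=D_GQ_{GG}^{-1}D_G$. As $Q_{GG}\succeq I$,
\[
\|Q_{GG}^{-1}D_G\|^2\le\|D_GQ_{GG}^{-1}D_G\|\le144^{-2}.\qedhere
\]
\end{proof}

\subsection{Well-posedness of the Elimination}
Suppose $|S|>C_0\kappa$. Take $T$ from Proposition \ref{prop:core} and rescale as in \S\ref{sec:elim}, which preserves (i)--(iii). Choose $j\in G$ with $y_j=1$. Then $\|x^*-y\|\le\sqrt\kappa$ and $\lambda^*=|\nabla_jf(x^*)|(x_j^*)^{1-p}\le2\kappa$. Hence $\xi^*=(x_T^*,\lambda^*)$ lies in the box \eqref{eq:box}.

\begin{lemma}\label{lem:holo}
On the complex polydisc $\|\xi-\xi^*\|_\infty<\rho$ there is a holomorphic map $X$ with
\[
X(\xi)=\Psi_\xi(X(\xi)),\qquad X(\xi^*)=x_G^*,\qquad\|X(\xi)-x_G^*\|\le1/4 .
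\]
For real $\xi$ in this polydisc, \eqref{eq:iter} is a $\frac12$-contraction of $\R^G$ with fixed point $X(\xi)$.
\end{lemma}

\begin{proof}
Use the principal branch of the power on the convex set $\Omega=\{x_G\in\mathbb C^G:\operatorname{Re}x_j\ge y_j/4\text{ for all }j\}$. On $\Omega$ we have $|x_j|\ge x_j^*/6$ and $|x_j|\ge1/4$. The Jacobian of $\Psi_\xi$ is $(1-p)Q_{GG}^{-1}\diag(\lambda x_G^{p-2})$. Writing $\lambda=\lambda^*+(\lambda-\lambda^*)$ bounds its norm by
\[
36\,\|Q_{GG}^{-1}D_G\|+16\rho\le1/2 .
\]
Since $\Psi_{\xi^*}(x_G^*)=x_G^*$ and $x_j^*\ge1/2$ on $G$, we also have
\[
\|\Psi_\xi(x_G^*)-x_G^*\|\le(\kappa+2)\sqrt n\,\rho\le1/8 .
\]
The closed ball of radius $1/4$ about $x_G^*$ lies in $\Omega$, so $\Psi_\xi$ maps it into itself. The iterates from $x_G^*$ are holomorphic in $\xi$ and converge uniformly, which gives $X$. They are real when $\xi$ is real. Finally, the maximum in \eqref{eq:iter} is the projection of $\R^G$ onto $\Omega\cap\R^G$, which is nonexpansive and fixes $X(\xi)$.
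\end{proof}

\subsection{Running Time Analysis}\label{sec:time}

\begin{theorem}\label{thm:alg}
Under Assumption \ref{ass}, Algorithm \ref{alg} returns a rational $\epsilon$-stationary pair in deterministic time $\LL^{O(\min\{n,\kappa\})}$.
\end{theorem}

\begin{proof}
The deletion block takes polynomial time. In Line \ref{line:small} the system has $2|S|+1$ variables and is solvable by Proposition \ref{prop:core}. Its solutions have norm $2^{\poly(\LL)}$, because $\Phi(x)=\gamma$ and summing the equations gives $\lambda\gamma=-\la x,\nabla f(x)\ra$. On such a range the residuals are H\"older continuous with constant $2^{\poly(\LL)}$. Theorem \ref{thm:rag} thus yields the output in time $\LL^{O(|S|)}$, after replacing a negative approximation of $\lambda$ by $0$.

Now let $|S|>C_0\kappa$, so that $\kappa\le n\le\LL$. Consider the set $T$ of Proposition \ref{prop:core} and a cube $\mathcal C\ni\xi^*$, and put $r=|T|+1$. The functions $X_j$ and $\sum_{j\in G}X_j^p$ are holomorphic on the polydisc of Lemma \ref{lem:holo} and bounded there by some $M=2^{\poly(\LL)}$. By Cauchy's estimate on complex lines through $\xi^*$, their Taylor polynomials of total degree $N$ have error at most $M2^{-N}$ on $\mathcal C$. Tensor Chebyshev interpolation reproduces these polynomials and has Lebesgue constant at most $(N+1)^r$. Including the error of \eqref{eq:iter} at the nodes, $\widetilde X$ and $\widetilde\Phi$ have error at most
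\[
(N+1)^r\,2^{\poly(\LL)-N}\quad\text{on }\mathcal C .
\]
Given $\epsilon'$ with polynomially many bits, a polynomial $N$ makes this at most $(\epsilon')^2$. Take $\tilde\gamma$ to the same accuracy.

For $\epsilon'$ below a threshold $2^{-\poly(\LL)}$, the residuals in \eqref{eq:sys} then differ by at most $\epsilon'$ from the true residuals at $(x_T,X(\xi))$. Hence $\xi^*$ gives a solution of \eqref{eq:sys}. Conversely, for any solution, the point $(x_T,X(\xi))$ satisfies the equations indexed by $G$ exactly and the other conditions in \eqref{B} to within $2\epsilon'$. The map $X$ is $2^{\poly(\LL)}$-Lipschitz on $\mathcal C$ by Cauchy's estimate. Approximating $\xi$, replacing $X$ by $\widetilde X$ and undoing the scaling therefore leaves residuals of at most $2^{\poly(\LL)}(\epsilon')^p$, where the factor does not depend on $\epsilon'$. We fix $\epsilon'$ so that this is below $\epsilon/4$. The candidate then passes the test.

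There are $n^{O(\kappa)}$ sets $T$, each with $(\kappa n)^{O(\kappa)}$ cubes and $(N+1)^{O(\kappa)}$ nodes per cube. The map in \eqref{eq:iter} has range bounded by $2^{\poly(\LL)}$, so wrong choices cost no more than the right one. Each system has $O(\kappa)$ variables and constraints, and its degree and bit size are polynomial in $\LL$. Theorem \ref{thm:rag} gives the total $\LL^{O(\kappa)}$.
\end{proof}

\begin{remark}[Underdetermined systems]
The deletion block may start from any set of independent columns whose least-squares fit is infeasible. Theorem \ref{thm:alg} then holds with the condition number of their Gram matrix, whatever the rank of $A$.
\end{remark}

\begin{remark}[Global minimization remains hard]\label{rem:np}
Let $E$ be the adjacency matrix of a graph on $[n]$, let $2\le k\le n$, and put $c=1/(1-p)$. Take $\gamma=k$ and
\[
f(x)=\tfrac12\|x\|^2-\tfrac{1+c}2\la\one,x\ra+\tfrac{ck}2-\delta\la x,Ex\ra .
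\]
On the ball, $f(x)\ge\sum_i\varphi(x_i)-\delta\la x,Ex\ra$, where $2\varphi(t)=t^2-(1+c)t+c|t|^p$. For $t>0$, the quotient $2\varphi(t)/t$ is the gap between the convex function $ct^{p-1}$ and its tangent at $1$. It follows that $\varphi(t)\ge c_p\operatorname{dist}(t,\{0,1\})^2$ on $\R$ for some $c_p>0$. The indicator of a $k$-clique has value $-\delta k(k-1)$. Conversely, a feasible $x$ with $f(x)\le-\delta(k(k-1)-1)$ is within $O(\sqrt\delta\,n^{1/p})$ of a $0/1$ vector $z$. For a small inverse polynomial $\delta$, this $z$ has at most $k$ ones and $\la z,Ez\ra>k(k-1)-2$, so it indicates a $k$-clique. Here $\kappa=1+O(\delta n)$, and \S\ref{sec:inst} shows how to write $f$ in least-squares form.
\end{remark}

\section{Hardness Analysis}\label{sec:hard}
We construct an instance whose stationary points all lie very near $\one$. At that point the curvature of $f$ cancels the curvature of the boundary along a chosen subspace. What remains on that subspace is a quartic whose lower-order terms we can prescribe.

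\subsection{A Quartic with Prescribed Leading Form}
The leading form of the quartic is dictated by $\Phi$. We therefore need the following version of the passage from quadratic programs to quartics. It is proved in Appendix \ref{app:quartic}.

\begin{lemma}\label{lem:quartic}
From an instance $(q,\epsilon_0)$ of Theorem \ref{thm:qp} one can compute a polynomially bounded integer $d$ with the following property. Given rationals $\alpha\ge2\beta>0$, one can compute in polynomial time a rational $\epsilon_1>0$ and a rational polynomial
\begin{equation}\label{eq:P}
P(z)=\alpha\|z\|^4-\beta\sum_{i=1}^dz_i^4+(\text{terms of degree }1,2,3),\qquad z\in\R^d,
\end{equation}
such that any rational $z$ with $\|\nabla P(z)\|_\infty\le\epsilon_1$ yields an $\epsilon_0$-KKT point of $q$ in polynomial time.
\end{lemma}

\subsection{The Least-squares Instance}\label{sec:inst}
Put $c=1/(1-p)$, $a_2=(2-p)/2$ and $a_3=(2-p)(3-p)/6$. For $|t|\le1/2$,
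\begin{equation}\label{eq:taylor}
c(1+t)^{p-1}=c-t+R(t),\qquad0\le R(t)=a_2t^2-a_3t^3+O(t^4),
\end{equation}
where the sign of $R$ comes from convexity.

Let $n=4d^2$ and index the coordinates by $(i,j,\sigma,\tau)\in[d]^2\times\{\pm1\}^2$. Define $L:\R^d\to\R^n$ by $(Lz)_{ij\sigma\tau}=\sigma z_i+\tau z_j$. Summing over the signs gives
\begin{equation}\label{eq:L}
L^T\one=0,\quad L^TL=8d\,I,\quad L^T(Lz)^2=0,\quad\|Lz\|_4^4=8d\,\|z\|_4^4+24\|z\|^4 .
\end{equation}
Let $W$ be the orthogonal complement of $\one$ and the range of $L$. Its projector is $\Pi=I-\one\one^T/n-LL^T/(8d)$. The rows of $L$ have $\ell_1$ norm at most $2$ and its columns at most $8d$. Hence $\|\Pi x\|_\infty\le4\|x\|_\infty$. Decompose
\[
u:=x-\one=\frac sn\one+v+w,\qquad s=\la\one,u\ra,\quad v=L\xi,\quad w\in W .
\]
The instance has $\gamma=n$, $\epsilon=\delta^5$ and
\begin{equation}\label{eq:f}
\begin{aligned}
f(x)&=-cs+\tfrac12\|u\|^2+\tfrac K2s^2+\tfrac1{64}\|w\|^2+\psi(u),\\
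\psi(u)&=\delta\la w,B\xi\ra+\tfrac{\delta^2}2\la\xi,H\xi\ra+\delta^3\la h,\xi\ra .
\end{aligned}
\end{equation}
Here $K$ is a large integer depending only on $p$, the map $B:\R^d\to W$ is linear, $H$ is symmetric, and $\delta>0$ is small. Note that $\nabla\psi\perp\one$ and
\begin{equation}\label{eq:grad}
\nabla f(x)=(Ks-c)\one+u+\tfrac1{32}w+\nabla\psi(u).
\end{equation}

To choose $B$, $H$ and $h$, write $y=Lz$ and $K'=K/(2c^2)+2a_2/(cn)$, and consider
\begin{equation}\label{eq:F}
F(z)=\frac{K'}4\|y\|^4-\frac{a_3}4\|y\|_4^4-16\,\|a_2\Pi y^2+Bz\|^2+\frac12\la z,Hz\ra+\la h,z\ra .
\end{equation}
By \eqref{eq:L}, $\|\Pi y^2\|^2=\|y\|_4^4-\|y\|^4/n$. With $c'=a_3/4+16a_2^2$, the quartic part of $F$ is therefore $\alpha\|z\|^4-\beta\|z\|_4^4$, where
\[
\alpha=16d^2K'+256a_2^2-24c',\qquad\beta=8dc' .
\]
We take $K\ge6c^2c'$, so that $\alpha\ge2\beta$, and let $P$ be given by Lemma \ref{lem:quartic}.

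The cubic part of $F$ is $-32a_2\la y^2,Bz\ra$. For fixed $(i,j)$, the vector $e^{ij}$ with entries $\sigma\tau/8$ at the four indices $(i,j,\sigma,\tau)$ and zeros elsewhere lies in $W$. It satisfies $\la y^2,e^{ij}\ra=z_iz_j$. Taking $Bz$ to be a rational combination of the vectors $z_ke^{ij}$, we match the cubic part of $P$. We then choose $H$ and $h$ to match the remaining terms, so that $F=P$.

In the rest of this section, constants in $O(\cdot)$ depend only on $p$, and not on $K$. Constants in $O_*(\cdot)$ are polynomial in $n$, $K$, $\|B\|$, $\|H\|$ and $\|h\|$, and do not depend on $\delta$. Every smallness requirement on $\delta$ is thus met by a power of $1/2$ with polynomially many bits.

Up to $O_*(\delta)$, the Hessian $Q$ of \eqref{eq:f} has eigenvalues $1$, $33/32$ and a simple eigenvalue $1+Kn$. To write $f$ in least-squares form, factor $Q=U^T\Lambda U$ with $U$ rational and $\Lambda$ positive diagonal. An entry $k/l=kl/l^2$ of $\Lambda$ is a sum of polynomially many rational squares, by the binary expansion of $kl$. This gives a rational $A$ with $A^TA=Q$. With $b=A\bar x$, where $\bar x$ is the unconstrained minimizer, we recover $f$ up to a constant.

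\subsection{Localization of Stationary Points}
We first exclude all other supports and sign patterns.

\begin{lemma}\label{lem:global}
If $K$ is large and $\delta$ is small, every $\epsilon$-stationary pair satisfies \eqref{B} and has $\|u\|^2=O(1/K)$. In particular $\|u\|\le1/2$.
\end{lemma}

\begin{proof}
The minimizer of $f-\psi$ is $x^\circ=(1+\frac c{1+Kn})\one$, and $\Phi(x^\circ)-n$ is at least a constant multiple of $1/K$. By strong convexity, $\|\nabla f(x)\|_\infty\le\epsilon$ implies $x=x^\circ+O_*(\delta)$. So \eqref{I} is impossible.

Assume \eqref{B} and let $X=\|x\|_\infty$. From $nX^p\ge n-\epsilon$ we get $X\ge1/2$. With $\mu=1+c-Ks$, equation \eqref{eq:grad} reads
\[
\nabla_jf(x)=x_j-\mu+e_j,\qquad e=\tfrac1{32}\Pi x+\nabla\psi,\qquad\|e\|_\infty\le\tfrac X8+O_*(\delta)(1+X)\le\tfrac X4 .
\]
Since $\lambda\ge0$, we have $x_j\nabla_jf(x)\le\epsilon$ for all $j$. Let $\varsigma$ be the sign of an entry of modulus $X$. That entry gives
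\[
\varsigma\mu\ge3X/4-2\epsilon>0 .
\]
If $\varsigma x_j<0$, then $-\varsigma\nabla_jf(x)\ge\varsigma\mu-X/4\ge1/8$, and so $|x_j|\le8\epsilon$. If $\varsigma=-1$, it follows that $s<0$ and $\mu>0$, a contradiction. Thus $\varsigma=1$, $s<(1+c)/K$, and $x_j\ge-8\epsilon$ for all $j$. Consequently
\[
\sum_j\big(1+p(|x_j|-1)-|x_j|^p\big)\le p(s+16n\epsilon)+\epsilon=O(1/K).
\]
By concavity, each summand is at least a positive constant times $\min\{(|x_j|-1)^2,1\}$. For large $K$ this gives $\sum_j(|x_j|-1)^2=O(1/K)\le1/4$. Then $|x_j|\ge1/2$, so every $x_j$ is positive.
\end{proof}

We next identify the stationary points near $\one$, by a Lyapunov--Schmidt reduction.

\begin{lemma}\label{lem:local}
If $K$ is large and $\delta$ is small, then for every $\epsilon$-stationary pair the point $z=\xi/\delta=L^Tx/(8d\delta)$ satisfies $\nabla P(z)=O_*(\delta)$.
\end{lemma}

\begin{proof}
Put $\theta=\lambda/c\ge0$ and $\eta=1-\theta$. Divide the equations in \eqref{B} by $x_j\ge1/2$ and use \eqref{eq:taylor} and \eqref{eq:grad}:
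\begin{equation}\label{eq:E}
(Ks-c\eta)\one+\eta u+\tfrac1{32}w+\theta R(u)+\nabla\psi=O_*(\epsilon).
\end{equation}
Expanding $|\Phi(x)-n|\le\epsilon$, and averaging the entries of \eqref{eq:E}, we obtain
\begin{equation}\label{eq:scalars}
s=\frac{\|u\|^2}{2c}+O(\|u\|^3+\epsilon),\qquad\Big(c-\frac sn\Big)\eta=Ks+\frac\theta n\la\one,R(u)\ra+O_*(\epsilon).
\end{equation}

\emph{Step 1: the size of $u$.} For large $K$, Lemma \ref{lem:global} and \eqref{eq:scalars} give
\[
s\ge\frac{\|u\|^2}{4c}-O(\epsilon),\qquad\frac c2\le c-\frac sn\le2c,\qquad\|v+w\|^2\ge\frac{\|u\|^2}2-O(\epsilon).
\]
Since $\theta R(u)\ge0$, it follows that $\eta\ge K\|u\|^2/(8c^2)-O_*(\epsilon)$. In particular $\theta\le2$. By \eqref{eq:L} we have $\la v^2,v\ra=0$, so $|\la u^2,v+w\ra|\le3\|u\|^2(\|w\|+|s|)$. Hence
\[
\la R(u),v+w\ra=O(\|u\|^2\|w\|+\|u\|^4+\epsilon).
\]
The inner product of \eqref{eq:E} with $v+w$ now yields
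\[
\frac{K\|u\|^4}{16c^2}+\frac{\|w\|^2}{32}\le O\big(\|u\|^2\|w\|+\|u\|^4\big)+O_*\big(\delta\|u\|\|w\|+\delta^2\|u\|^2+\delta^3\|u\|+\epsilon\big).
\]
For large $K$, half of the left side absorbs the first term on the right. Young's inequality then gives $\|u\|^4+\|w\|^2=O_*(\delta^4)$.

\emph{Step 2: the limiting equations.} Write $v=\delta y$ with $y=Lz$, and $w=\delta^2\omega$. By Step 1, $z$ and $\omega$ are $O_*(1)$. From \eqref{eq:scalars},
\[
s=\frac{\delta^2\|y\|^2}{2c}+O_*(\delta^3),\qquad\eta=\delta^2\|y\|^2\Big(\frac K{2c^2}+\frac{a_2}{cn}\Big)+O_*(\delta^3).
\]
Therefore
\[
\theta R(u)=a_2\delta^2y^2+\delta^3\Big(2a_2\,y\circ\omega+\frac{a_2}{cn}\|y\|^2y-a_3y^3\Big)+O_*(\delta^4).
\]
Also $\Pi\nabla\psi=\delta^2Bz$ and $L^T\nabla\psi=\delta^3(B^T\omega+Hz+h)$. Apply $\delta^{-2}\Pi$ and $\delta^{-3}L^T$ to \eqref{eq:E}, and recall that $L^Ty^2=0$. This gives
\begin{gather*}
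\omega=-32\,(a_2\Pi y^2+Bz)+O_*(\delta),\\
K'\|y\|^2L^Ty-a_3L^Ty^3+2a_2L^T(y\circ\omega)+B^T\omega+Hz+h=O_*(\delta).
\end{gather*}
Substituting the first relation into the second turns its left side into the gradient of \eqref{eq:F}, up to $O_*(\delta)$. Since $F=P$, the lemma follows.
\end{proof}

\subsection{CLS-completeness}

\begin{theorem}\label{thm:hard}
For every fixed rational $p\in(0,1)$, finding an $\epsilon$-stationary pair of \eqref{P} under Assumption \ref{ass} is CLS-complete. This remains true when $\gamma=n$, the largest eigenvalue of $Q$ is $O(n)$, and all other eigenvalues lie in $[0.99,1.04]$.
\end{theorem}

\begin{proof}
Given $(q,\epsilon_0)$, build the instance of \S\ref{sec:inst}. Choose $\delta$ last, small enough for Lemmas \ref{lem:global} and \ref{lem:local}, for the eigenvalue bounds, and for $\|\nabla P(z)\|_\infty\le\epsilon_1$ in Lemma \ref{lem:local}. The construction takes polynomial time. By Lemma \ref{lem:quartic}, every rational $\epsilon$-stationary pair yields an $\epsilon_0$-KKT point of $q$. Hardness follows from Theorem \ref{thm:qp}. Membership is proved in Appendix \ref{app:mem}.
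\end{proof}

\begin{corollary}\label{cor}
Restrict \eqref{P} to instances with $\kappa\le\bar\kappa(n)$. Finding an $\epsilon$-stationary pair
\begin{itemize}
\item[(i)] takes polynomial time if $\bar\kappa$ is bounded;
\item[(ii)] takes time $2^{\LL^{o(1)}}$ if $\bar\kappa(n)=n^{o(1)}$;
\item[(iii)] is CLS-complete if $\bar\kappa(n)=n^\vartheta$ for a fixed $\vartheta>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{thm:alg}. For (iii), add $n'$ coordinates to a hard instance, each contributing $x_j^2/2$ to $f$. The condition number stays $O(n)$, which is at most $(n+n')^\vartheta$ for a polynomial $n'$. In an $\hat\epsilon$-stationary pair of the enlarged instance, each new coordinate has $x_j^2\le\hat\epsilon$. Deleting these coordinates leaves an $(\hat\epsilon+n'\hat\epsilon^{p/2})$-stationary pair of the original instance, and we choose $\hat\epsilon$ accordingly.
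\end{proof}

\section{Conclusion}\label{sec:con}
Strong convexity and a free choice of support do not make stationarity over the $\ell_p$ ball easy. The problem is CLS-complete, and its complexity is controlled by the condition number, which replaces the dimension in the exponent of the running time.

These results concern the worst case at high accuracy. The hard instances use exponentially small tolerances, so they do not conflict with bounds polynomial in $1/\epsilon$. Algorithm \ref{alg} has a very large constant in its exponent and is not proposed for numerical use. It remains open whether a running time $g(\kappa)\LL^{O(1)}$ is possible for some function $g$.

\appendix
\section{Proofs of Lemmas and of Membership}\label{app}

\subsection{Proof of Lemma \ref{lem:pivot}}\label{app:pivot}
\begin{proof}
For a positive semidefinite $\Sigma$ with eigenvalues $\mu_l$, put
\[
\chi_\Sigma(s)=\det(I-s\Sigma),\qquad U_\Sigma(s)=-\frac{\chi_\Sigma'(s)}{\chi_\Sigma(s)}=\sum_l\frac{\mu_l}{1-s\mu_l}.
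\]
Call $s\ge0$ \emph{admissible} for $\Sigma$ if $s\|\Sigma\|<1$ and $U_\Sigma(s)<t$. Initially $0$ is admissible. Eliminating an index $i$ with $\Sigma_{ii}>0$ gives $\Sigma^{(i)}=\Sigma-\Sigma e_ie_i^T\Sigma/\Sigma_{ii}$, and $0\preceq\Sigma^{(i)}\preceq\Sigma$. We show that if $s$ is admissible for $\Sigma\ne0$, then $s'=s+1/t$ is admissible for some $\Sigma^{(i)}$. After $k$ steps, or earlier if the matrix becomes zero, the lemma follows.

The inequality $\|\Sigma\|/(1-s\|\Sigma\|)<t$ gives $s'\|\Sigma\|<1$. Put $\beta_l=\mu_l/(1-s'\mu_l)$, so that $U_\Sigma(s)=\sum_l\beta_l/(1+\beta_l/t)$. By the Cauchy--Schwarz inequality, $(\sum\beta_l)^2<t\sum\beta_l+\sum\beta_l^2$. Hence
\[
-\frac{\chi_\Sigma''(s')}{\chi_\Sigma'(s')}=\frac{(\sum\beta_l)^2-\sum\beta_l^2}{\sum\beta_l}<t .
\]
The matrix determinant lemma gives $\Sigma_{ii}\,\chi_{\Sigma^{(i)}}(s)=\chi_\Sigma(s)\,(\Sigma(I-s\Sigma)^{-1})_{ii}$. Summing over $i$ yields $\sum_i\Sigma_{ii}\chi_{\Sigma^{(i)}}=-\chi_\Sigma'$. The displayed quotient is thus the average of the numbers $U_{\Sigma^{(i)}}(s')$ with positive weights $\Sigma_{ii}\chi_{\Sigma^{(i)}}(s')$. One of these numbers is below $t$.
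\end{proof}

\subsection{Proof of Lemma \ref{lem:quartic}}\label{app:quartic}
We replace the box by the penalty $\sum_it_i^D$ with $D$ exponentially large, and compute the power by repeated squaring. Simulating gates by squared penalties, and recovering the chain rule from stationarity, are ideas used in \cite{FGHS2}.

\begin{proof}
Dividing by $\alpha-\beta$, we may assume that the required leading form is
\[
\Theta(z)=\sum_iz_i^4+2\alpha\sum_{i<j}z_i^2z_j^2,\qquad1<\alpha\le2 .
\]
Assume $q(0)=0$. Rescale $q$ and $\epsilon_0$ so that the absolute values of the entries of $\nabla^2q$ and $\nabla q(0)$ sum to at most $1$. Choose an integer $m\ge1$ of size $O(\log(2/\epsilon_0))$ such that $D=2^{m+2}$ satisfies $D(1-\epsilon_0/4)^{D-1}\le\epsilon_0/4$. Parameters $M\ge1$, $\epsilon_1$ and $N$ will be fixed in this order.

\emph{Construction.} Take variables $t_{ij}$ for $i\in[r]$ and $0\le j\le m$. Write $t_{\bullet j}=(t_{ij})_i$ and $\rho_{ij}=t_{ij}-t_{i,j-1}^2$, and set
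\[
P_0=q(t_{\bullet0})+M^4\sum_i\sum_{j=1}^m\rho_{ij}^2+\sum_it_{im}^4 .
\]
In the variables $\zeta_{ij}=Mt_{ij}$ for $j<m$ and $\zeta_{im}=t_{im}$, the quartic part of $P_0$ is $\sum\zeta_{ij}^4$. Let $\mu,\nu$ range over the pairs $(i,j)$, in some order. Add a variable $y_{\mu\nu}$ for each $\mu<\nu$, and let $z=(\zeta,y)\in\R^d$. The number $d$ depends only on $r$ and $m$. With $\sigma_{\mu\nu}=Ny_{\mu\nu}-\zeta_\mu\zeta_\nu$, define
\[
P=P_0+2\alpha\sum_{\mu<\nu}\sigma_{\mu\nu}^2+\Theta_1,\qquad\Theta_1=\Theta(\zeta,y)-\Theta(\zeta,0).
\]
The quartic part of $P$ is $\Theta$. We require
\[
2^{m+1}dM^2\epsilon_1\le1\quad\text{and}\quad N\ge192\,dM^4/\epsilon_1 ,
\]
and we suppose that $\|\nabla P(z)\|_\infty\le\epsilon_1$.

\emph{An a priori bound.} Give $\zeta_{ij}$ the weight $2^j$, and give $y_{\mu\nu}$ the sum of the weights of $\zeta_\mu$ and $\zeta_\nu$. Let $\mathcal E=\sum_k\operatorname{weight}(z_k)\,z_k\partial_k$. Each $\rho_{ij}$ and each $\sigma_{\mu\nu}$ is weighted homogeneous. Moreover $\mathcal E\Theta_1\ge0$, because $\Theta_1$ has nonnegative coefficients in the squared variables. With $X=\max\{1,\|t\|_\infty\}$, this gives
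\[
\mathcal EP\ge-X^2+4M^4\|\rho\|_\infty^2+4\|t_{\bullet m}\|_\infty^4+8\|\sigma\|_\infty^2 .
\]
On the other hand $\|z\|_\infty\le\|\sigma\|_\infty+M^2X^2$, so
\[
\mathcal EP\le2^{m+1}d\epsilon_1\|z\|_\infty\le\|\sigma\|_\infty+X^2\le\|\sigma\|_\infty^2+2X^2 .
\]
Hence $\|\rho\|_\infty\le X/M^2$, $\|t_{\bullet m}\|_\infty^2\le X$ and $\|\sigma\|_\infty\le X$. If $X>1$, it is not attained at level $m$. Then $X^2=t_{i,j-1}^2\le X+X/M^2$ for some $i$ and $j$. In all cases $X\le1+M^{-2}\le2$.

\emph{Removing $y$.} We now have $\|y\|_\infty\le6M^2/N\le1$ and $\|z\|_\infty\le2M$. Every monomial in a partial derivative of $\Theta_1$ contains an entry of $y$, so
\[
\|\nabla\Theta_1\|_\infty\le8d(2M)^2\|y\|_\infty\le\epsilon_1 .
\]
The derivatives in $y$ give $4\alpha N\|\sigma\|_\infty\le2\epsilon_1$. The $\sigma$-terms therefore contribute at most $4dM\epsilon_1/N\le\epsilon_1$ to each derivative in $\zeta$. It follows that $\|\nabla_tP_0\|_\infty\le3M\epsilon_1$.

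\emph{Decoding.} Fix $i$, and put $\pi_0=1$ and $\pi_j=2t_{i,j-1}\pi_{j-1}$, so that $|\pi_j|\le4^m$. The operator $\sum_j\pi_j\,\partial/\partial t_{ij}$ annihilates every $\rho_{ij}$. Applying it to $P_0$ gives
\[
|\nabla_iq(t_{\bullet0})+4\pi_mt_{im}^3|\le3(m+1)4^mM\epsilon_1 .
\]
Let $\hat t$ be the projection of $t_{\bullet0}$ onto $[-1,1]^r$. The errors $e_j=|t_{ij}-\hat t_i^{\,2^j}|$ satisfy $e_0\le M^{-2}$ and $e_j\le3e_{j-1}+2M^{-2}$. Since $4\pi_mt_{im}^3=D\,t_{i0}\cdots t_{i,m-1}t_{im}^3$, we conclude that
\[
|\nabla_iq(\hat t)+D\hat t_i^{\,D-1}|\le2^{O(m)}(M^{-2}+M\epsilon_1).
\]
Choose $M$ and then $\epsilon_1$ so that the right side is at most $\epsilon_0/4$. All parameters have polynomially many bits.

Round every $\hat t_i$ with $|\hat t_i|>1-\epsilon_0/4$ to its sign. This changes each entry of $\nabla q$ by at most $\epsilon_0/4$. At an unrounded coordinate, $|\nabla_iq|\le3\epsilon_0/4$ by the choice of $D$. Since $D-1$ is odd, $\nabla_iq\le\epsilon_0/2$ at a coordinate rounded to $1$, and $\nabla_iq\ge-\epsilon_0/2$ at one rounded to $-1$. The rounded point is thus an $\epsilon_0$-KKT point.
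\end{proof}

\subsection{Proof of Membership in Theorem \ref{thm:hard}}\label{app:mem}
\begin{proof}
For $\mu\in(0,1)$ let $\phi(t)=(t+\mu)^{1/p}-\mu^{1/p}$. For $t\ge0$,
\begin{equation}\label{eq:phi}
\phi'(t)\ge\mu^{1/p-1},\qquad t\le\phi(t)^p\le t+\mu,\qquad pt\le\phi(t)/\phi'(t)\le p(t+\mu).
\end{equation}
On the simplex $Z=\{(z^+,z^-)\in\R_+^{2n}:\la\one,z^++z^-\ra\le\gamma\}$, define $x_i=\phi(z_i^+)-\phi(z_i^-)$ and $g(z)=f(x)$. When $\mu$ has polynomially many bits, $g$ and $\nabla g$ are $2^{\poly(\LL)}$-Lipschitz and can be approximated in time polynomial in the number of bits required.

For such a function on a polytope, finding a $\nu$-KKT point, with $\nu$ in binary, lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ \cite{DP,FGHS1}. Indeed, it suffices to find an approximate fixed point of the projected gradient map, and that map decreases $g$ elsewhere. We obtain $z\in Z$ and $\lambda'\ge0$ such that $\partial_kg+\lambda'\ge-\nu$ for all $k$, and $|\partial_kg+\lambda'|\le\nu$ when $z_k>0$. Moreover $\lambda'=0$ unless the entries of $z$ sum to $\gamma$. By \eqref{eq:phi}, $\Phi(x)\le\gamma+n\mu$.

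If $\lambda'\le\nu$, then $\pm\nabla_if(x)\,\phi'(z_i^\pm)\ge-2\nu$ for both signs. Hence $\|\nabla f(x)\|_\infty\le2\nu\mu^{1-1/p}$.

If $\lambda'>\nu$, then $\partial_kg<0$ whenever $z_k>0$, so at most one of $z_i^+$ and $z_i^-$ is positive. Then $\Phi(x)\ge\gamma$ by \eqref{eq:phi}. Multiplying the condition at a positive coordinate by $\phi/\phi'$ gives
\[
\big|x_i\nabla_if(x)+p\lambda'|x_i|^p\big|\le\nu(\gamma+1)+\lambda'\mu ,
\]
and this is trivial when $x_i=0$. Here $\lambda'\le\|\nabla g\|_\infty+\nu$ has a bound $2^{\poly(\LL)}$ independent of $\mu$.

Choosing first $\mu$ and then $\nu$ small, we obtain \eqref{I} or \eqref{B} with tolerance $\epsilon/2$. Rounding $x$ to polynomially many bits completes the reduction.
\end{proof}

\end{document}
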